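\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\prob}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\pl}{\mathrm{PL}}
\newcommand{\hu}{\widehat u_n}
\newcommand{\hl}{\widehat\ell}
\newcommand{\bX}{\widetilde{\mathbf X}}
\newcommand{\convprob}{\buildrel{p}\over\longrightarrow}

\begin{document}

\title{Consistency of a penalized threshold estimator: an elementary proof under a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression function may be linear only to the right of an unknown point $u_0$. Boente, Leonardi, Rodriguez and Sued (2023) estimate $u_0$ by penalized least squares, and their main theorem asserts consistency whenever the penalty parameter tends to zero more slowly than $n^{-1/2}$. We give a short proof of consistency that rests on Kolmogorov's maximal inequality and the law of large numbers. It needs no Donsker classes, no population loss and no expansion of the regression estimators. The theorem as originally stated is false for some heavy-tailed errors, so a condition has to be added. Ours holds whenever the errors have a finite fourth moment, and we show that it is necessary. The proof therefore covers every case in which the original statement is true. It also removes one of the original moment assumptions.
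\end{abstract}

\section{Introduction}

In a regression model $Y=r(X)+\varepsilon$, a straight line often describes $r$ well on part of the range of the covariate and poorly on the rest. The point $u_0$ where the linear regime begins is then a parameter of interest. If no form is imposed on $r$ to the left of $u_0$, least squares alone cannot locate this point, because a line fits equally well beyond every $u\ge u_0$.

Several related problems have been studied. \citet{hinkley} and \citet{feder} considered models that are parametric on both sides of the change point. \citet{mallik} used $p$-values to estimate where an unspecified regression function leaves a constant baseline. More recently, \citet{huskova} estimated such a point by measuring the set on which an empirical criterion stays below a vanishing level.

The model and the estimator studied here are due to \citet{boente}, who add a penalty $\lambda_nf(u)$ to the mean squared residual of the line fitted beyond $u$. Their main result, Theorem 3.1, states that the minimizer is consistent if $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$. Theirs is the only earlier proof we know of. It analyses a population loss, proves a general result on penalized minimizers, and uses Vapnik--Chervonenkis and Donsker theory to obtain uniform root-$n$ rates for the fitted coefficients and then for the empirical loss.

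We keep their idea that the penalty must dominate the noise to the right of $u_0$, but we compare the empirical loss with the \textsl{average of the squared errors} over the same observations, instead of with its limit. The nonlinear part of $r$ then appears through a non-negative term that is monotone in $u$, and the law of large numbers at a single point is enough to handle it. The tools are classical. Expanding the least squares criterion around the errors is the ``basic inequality'' method, see \citet{geer}. Sorting the sample by the covariate to obtain partial sums goes back at least to \citet{bhatta}, and \citet{bai} used maximal inequalities for such sums to study least squares change point estimators. Our truncation is the usual one for the weak law of large numbers \citep{feller}.

The comparison also shows that the statement in \citet{boente} needs a correction. Their assumptions allow errors with an infinite fourth moment, whose averaged squares may fluctuate by more than $\lambda_n$. We find the exact condition under which consistency holds.

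Section \ref{sec:model} recalls the model and the estimator. Section \ref{sec:asym} states the consistency theorem and its converse, and Section \ref{sec:final} contains some comments. The proofs are in the Appendix, where Sections \ref{app:prop} and \ref{app:main} make up the whole proof of consistency.

\section{The threshold and its penalized estimator}\label{sec:model}

\subsection{The model}

Let $Y=r(X)+\varepsilon$, with $X$ and $\varepsilon$ independent. The support $\mathcal S$ of $X$ is an interval with endpoints $-\infty\le a<b\le+\infty$. Denote by $\mathcal U$ the set of $u\in\mathcal S$, $u<b$, such that $\prob(r(X)=\alpha+\beta X\mid X>u)=1$ for some $\alpha,\beta\in\mathbb R$. The threshold is $u_0=\inf\mathcal U$. We number the assumptions as in \citet{boente}, and include in \ref{C1} their standing hypothesis that $Y$ is square integrable.

\begin{enumerate}[label=\textbf{C\arabic*}]
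\item\label{C1} $X$, $Y$ and $\varepsilon$ are square integrable and $\esp(\varepsilon)=0$.
\item\label{C2} $X$ has a continuous distribution function $F_X$.
\item\label{C3} $u_0<+\infty$.
\item\label{C4} $u_0>a$.
\end{enumerate}

Since $X$ has no atoms, all the elements of $\mathcal U$ share the same line $\alpha_0+\beta_0x$. Write
$$h(x)=r(x)-\alpha_0-\beta_0x\qquad\text{and}\qquad \ind_u=\ind_{\{X\ge u\}}\,.$$
Then $h(X)$ is square integrable and
\begin{equation}\label{eq:h}
h(X)\,\ind_{u_0}=0\ \text{ a.s.},\qquad \esp\{h^2(X)\,\ind_u\}>0\ \text{ for every } u<u_0\,.
\end{equation}
Indeed, if the expectation vanished, the non-empty interval $(\max(a,u),u_0)$ would be contained in $\mathcal U$.

\subsection{The estimators}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with errors $\varepsilon_i$, and let $\prob_n$ denote the average over the sample. The empirical loss and its penalized version are
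\begin{equation}\label{eq:loss}
\hl(u)=\min_{\alpha,\beta}\frac{\prob_n\{(Y-\alpha-\beta X)^2\,\ind_u\}}{\prob_n(\ind_u)}\,,\qquad \pl(u)=\hl(u)+\lambda_nf(u)\,,
\end{equation}
where $\lambda_n>0$. We denote by $(\widehat\alpha_u,\widehat\beta_u)$ a pair attaining the minimum. The candidate thresholds are bounded above by an empirical quantile $\gamma_n$, specified in \ref{C5} below. By a threshold estimator we mean any random variable $\hu$ such that
\begin{equation}\label{eq:est}
\hu\le\gamma_n\qquad\text{and}\qquad \pl(\hu)\le\pl(X_i)\ \text{ whenever } X_i\le\gamma_n\,.
\end{equation}

\begin{remark}
\citet{boente} define $\hu$ as a minimizer of $\pl$ over $u\le\gamma_n$ and compute it by searching over the observed covariates. The first minimum need not be attained, since $\hl$ is a left-continuous step function and $f$ increases. Definition \eqref{eq:est} includes both versions. Our results also hold, with the same proofs, if an error $o_\prob(\lambda_n)$ is allowed in the second inequality of \eqref{eq:est}.
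\end{remark}

\section{Asymptotic properties}\label{sec:asym}

The remaining hypotheses of Theorem 3.1 in \citet{boente} are the following.

\begin{enumerate}[label=\textbf{C\arabic*},start=5]
\item\label{C5} There is $\eta_1\in(0,1)$ such that $u_0<\gamma=F_X^{-1}(1-\eta_1)$, and $\gamma_n$ is the sample quantile of the covariates of order $1-\eta_1$.
\item\label{C6} $f:\mathbb R\to[0,\infty)$ is non-decreasing, and strictly increasing near $u_0$.
\item\label{C7} $\esp(X^2Y^2)<\infty$.
\end{enumerate}
They also require that $\lambda_n\to0$ and that $\sqrt n\,\lambda_n/\varphi_n\to\infty$ for some $\varphi_n\to\infty$, which is equivalent to
\begin{equation}\label{eq:rate}
\lambda_n\to0\qquad\text{and}\qquad\sqrt n\,\lambda_n\to\infty\,.
\end{equation}
We will not use \ref{C7}. What is needed instead is
\begin{enumerate}[label=\textbf{C\arabic*},start=8]
\item\label{C8} $\displaystyle\kappa_n=n\,\esp\min\left\{1,\frac{\varepsilon^4}{(n\lambda_n)^2}\right\}\to0$.
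\end{enumerate}

\begin{remark}\label{rem:ass}
Since $\kappa_n\le\esp(\varepsilon^4)/(n\lambda_n^2)$, assumption \ref{C8} follows from \eqref{eq:rate} when $\esp(\varepsilon^4)<\infty$. Regarding \ref{C5}, we have $\eta_1\le\prob_n(\ind_u)\le1$ for all $u\le\gamma_n$. Moreover, $F_X$ is strictly increasing on $\mathcal S$, so sample quantiles are consistent. In particular, $\gamma_n\convprob\gamma\in(u_0,b)$.
\end{remark}

The comparison announced in the Introduction involves the quantities
$$s_n(u)=\frac{\prob_n(\varepsilon^2\,\ind_u)}{\prob_n(\ind_u)}\,,\qquad H_n(u)=\prob_n\{h^2(X)\,\ind_u\}\,,\qquad\widehat\theta_u=(\widehat\alpha_u-\alpha_0,\widehat\beta_u-\beta_0)^\top.$$

\begin{proposition}\label{prop}
Assume \ref{C1} to \ref{C5}. There exist a constant $c>0$ and random variables $R_n=O_\prob(n^{-1/2})$ such that, with probability tending to one,
\begin{enumerate}
\item[(a)] $\hl(u)\le s_n(u)$ for all $u_0\le u\le\gamma_n$,
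\item[(b)] $\hl(u)\ge s_n(u)+c\,\{H_n(u)+\|\widehat\theta_u\|^2\}-R_n$ for all $u\le\gamma_n$.
\end{enumerate}
\end{proposition}

These two bounds give the consistency of the threshold estimator and of the fitted line at the same time.

\begin{theorem}\label{thm:main}
Assume \ref{C1} to \ref{C6}, \eqref{eq:rate} and \ref{C8}, and let $\hu$ satisfy \eqref{eq:est}. Then $\hu\convprob u_0$. Furthermore, $(\widehat\alpha_{\hu},\widehat\beta_{\hu})=(\alpha_0,\beta_0)+O_\prob(\lambda_n^{1/2})$.
\end{theorem}

The next result shows that \ref{C8} excludes no case in which the estimator is consistent. It holds whether or not \ref{C7} does.

\begin{theorem}\label{thm:conv}
Assume \ref{C1} to \ref{C6} and \eqref{eq:rate}, and let $\hu$ satisfy \eqref{eq:est}. If \ref{C8} fails, then
$$\limsup_{n\to\infty}\prob(\hu>u_0+\delta)>0\qquad\text{for every } 0<\delta<\gamma-u_0\,.$$
\end{theorem}

\begin{corollary}\label{coro}
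Assume \ref{C1} to \ref{C6}. Then $\hu\convprob u_0$ for every sequence $\lambda_n$ satisfying \eqref{eq:rate} if and only if $\esp(\varepsilon^4)<\infty$.
\end{corollary}

\begin{remark}
For an explicit counterexample to the original statement, let $X$ be uniform on $[0,1]$ and $r(x)=\max(1/2-x,0)$, and let $\varepsilon$ have Student's distribution with three degrees of freedom. Take $f(u)=\max(u,0)$, $\eta_1=0.05$ and $\lambda_n=n^{-0.4}$. Then \ref{C1} to \ref{C7} and \eqref{eq:rate} hold. However, $\kappa_n\ge n\,\prob(\varepsilon^2>n^{0.6})$, which is of order $n^{0.1}$, so $\hu$ is inconsistent by Theorem \ref{thm:conv}.

The gap in \citet{boente} is in their Lemma A.2. Its proof applies their Lemma A.1 to the functions $x^2\ind_{\{x\ge u\}}$ and, in part (c), $y^2\ind_{\{x\ge u\}}$. This requires $\esp(X^4)<\infty$ and $\esp(Y^4)<\infty$, which do not follow from \ref{C1} to \ref{C7}.
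\end{remark}

\section{Final comments}\label{sec:final}

Under the hypotheses of \citet{boente}, the penalized threshold estimator is consistent exactly when \ref{C8} holds. This condition involves only the errors and the penalty parameter. Second moments of $X$ and $r(X)$ suffice, because the only averages containing these variables that need a rate of convergence are linear in the centered errors. The possible inconsistency is caused by squaring large errors, which gives one more reason to study the robust loss functions suggested by those authors. We have not revisited their asymptotic normality result, which takes the consistency of $\hu$ as a hypothesis.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Appendix: Proofs}

We write w.h.p.\ for ``with probability tending to one''. Kolmogorov's inequality \citep[Chapter 4]{kallenberg} states that the partial sums $S_m$ of independent, centered, square integrable variables satisfy $\prob(\max_{m\le n}|S_m|>x)\le\esp(S_n^2)/x^2$ for $x>0$. We use it in the following form.

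\begin{lemma}\label{lem}
Let $g(X)$ and $\psi(\varepsilon)$ be square integrable, with $\esp\,\psi(\varepsilon)=0$. For every $x>0$,
$$\prob\Big(\sup_u\big|\prob_n\{g(X)\psi(\varepsilon)\,\ind_u\}\big|>x\Big)\le\frac{\esp\, g^2(X)\;\esp\,\psi^2(\varepsilon)}{n\,x^2}\,.$$
\end{lemma}

\begin{proof}
Condition on the covariates and relabel the observations so that $X_1\ge\dots\ge X_n$. The errors remain independent copies of $\varepsilon$, and $n\,\prob_n\{g(X)\psi(\varepsilon)\ind_u\}$ is a partial sum of the variables $g(X_i)\psi(\varepsilon_i)$. Apply Kolmogorov's inequality and take expectations.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

For (a), take $(\alpha,\beta)=(\alpha_0,\beta_0)$ in \eqref{eq:loss} and use \eqref{eq:h}.

For (b), let $\bX=(1,X)^\top$. Lemma \ref{lem} gives
$$M_n=\sup_u\big|\prob_n\{\varepsilon\,h(X)\,\ind_u\}\big|+\sup_u\big\|\prob_n(\varepsilon\,\bX\,\ind_u)\big\|=O_\prob(n^{-1/2})\,.$$
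Fix $t\in(\gamma,b)$. The matrix $\esp(\bX\bX^\top\ind_t)$ is positive definite by \ref{C2}. Hence, by the law of large numbers, there are constants $\rho,K>0$ such that, w.h.p., the eigenvalues of $\prob_n(\bX\bX^\top\ind_t)$ are at least $\rho$, $\prob_n\|\bX\|^2\le K$ and $\gamma_n\le t$. We work on this event.

Given $u\le\gamma_n$, write $\theta=\widehat\theta_u$. The residuals of the fitted line are $\varepsilon+d$, where $d=h(X)-\theta^\top\bX$. Put $Q=\prob_n(d^2\,\ind_u)$. Since $h(X)$ vanishes when $X\ge t$, and since $h(X)=d+\theta^\top\bX$, we have
$$Q\ge\prob_n(d^2\,\ind_t)\ge\rho\,\|\theta\|^2\qquad\text{and}\qquad H_n(u)\le2Q+2K\|\theta\|^2.$$
Thus $Q\ge c\,\{H_n(u)+2\|\theta\|^2\}$, where $1/c=2+(2K+2)/\rho$. Expanding $(\varepsilon+d)^2$, we obtain
\begin{align*}
\prob_n(\ind_u)\,\{\hl(u)-s_n(u)\}&=Q+2\,\prob_n(\varepsilon\,d\,\ind_u)\\
&\ge c\,\{H_n(u)+2\|\theta\|^2\}-2M_n(1+\|\theta\|)\\
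&\ge c\,\{H_n(u)+\|\theta\|^2\}-2M_n-M_n^2/c\,,
\end{align*}
because $2M_n\|\theta\|\le c\|\theta\|^2+M_n^2/c$. As $\eta_1\le\prob_n(\ind_u)\le1$, (b) holds with $R_n=(2M_n+M_n^2/c)/\eta_1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $W=\min(\varepsilon^2,n\lambda_n)$, so that $\esp(W^2)=n\lambda_n^2\kappa_n$. The probability that some $\varepsilon_i^2$ exceeds $n\lambda_n$ is at most $\kappa_n$. Hence Lemma \ref{lem}, with $g=1$ and $\psi(\varepsilon)=W-\esp W$, gives for every $x>0$
\begin{equation}\label{eq:flat}
\prob\Big(\sup_{u\le\gamma_n}|s_n(u)-\esp W|>x\lambda_n\Big)\le\kappa_n+\frac{\kappa_n}{(\eta_1x)^2}\to0\,.
\end{equation}

Let $v_n$ be the smallest covariate value in $[u_0,\infty)$. Since $u_0$ is interior to $\mathcal S$, we have $v_n\convprob u_0$. Thus, w.h.p., $v_n\le\gamma_n$ and $\pl(\hu)\le\pl(v_n)$. Bound the two sides of this inequality by Proposition \ref{prop} and divide by $\lambda_n$. Both $s_n(v_n)-s_n(\hu)$ and $R_n$ are $o_\prob(\lambda_n)$, by \eqref{eq:flat} and \eqref{eq:rate}, so
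\begin{equation}\label{eq:basic}
f(\hu)+\frac{c}{\lambda_n}\big\{H_n(\hu)+\|\widehat\theta_{\hu}\|^2\big\}\le f(v_n)+o_\prob(1)\,.
\end{equation}

Fix $\delta>0$ so small that $f$ is strictly increasing on $[u_0,u_0+\delta]$. W.h.p., $f(v_n)\le f(u_0+\delta/2)<f(u_0+\delta)$. Therefore, w.h.p., each of the two non-negative terms on the left of \eqref{eq:basic} is smaller than $f(u_0+\delta)$.

The first term gives $\hu<u_0+\delta$ w.h.p. The second gives $\|\widehat\theta_{\hu}\|^2=O_\prob(\lambda_n)$ and $H_n(\hu)\convprob0$. But $H_n$ is non-increasing, and $H_n(u_0-\delta)$ has a positive limit by \eqref{eq:h} and the law of large numbers. Hence $\hu>u_0-\delta$ w.h.p. \qed

\subsection{Proof of Theorem \ref{thm:conv} and Corollary \ref{coro}}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We show that, with probability bounded away from zero, a block of observations to the right of $u_0+\delta$ has errors so large that the estimator discards part of it.

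Choose $\kappa\in(0,1/4]$ such that $\kappa_n\ge\kappa$ for infinitely many $n$, and consider only those $n$. The map $\tau\mapsto n\,\esp\min(1,\varepsilon^4/\tau^2)$ is continuous and tends to zero at infinity. Thus there is $\tau_n\ge n\lambda_n$ such that $V=\min(1,\varepsilon^2/\tau_n)$ and its mean $\mu$ satisfy
\begin{equation}\label{eq:V}
n\,\esp(V^2)=\kappa\,,\qquad n\mu^2\le\frac{\{\esp(\varepsilon^2)\}^2}{n\lambda_n^2}\to0\,.
\end{equation}
Relabel the sample so that $X_1>\dots>X_n$. The variables $V_i=\min(1,\varepsilon_i^2/\tau_n)$ are still independent copies of $V$. Put $S_m=\sum_{i\le m}(V_i-\mu)$. Fix $\eta_1<p<q<\prob(X\ge u_0+\delta)$, and let $j=\lceil pn\rceil$, $k=\lceil qn\rceil$ and $L=3+1/p+f(\gamma)$. The events
\begin{gather*}
A_1=\Big\{|S_j|\le1,\ \max_{i\le j}\varepsilon_i^2\le\tau_n\Big\},\qquad A_2=\{S_k-S_j\ge L\},\\
A_3=\Big\{\min_{k\le m\le n}(S_m-S_k)\ge-1\Big\}
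\end{gather*}
are independent. Kolmogorov's inequality and the bound $n\,\prob(\varepsilon^2>\tau_n)\le\kappa$ give $\prob(A_1)\ge1-2\kappa$ and $\prob(A_3)\ge1-\kappa$.

To bound $\prob(A_2)$ from below, let $Z=\exp\{z(S_k-S_j)\}$ for a fixed $z>0$. Since $0\le V\le1$,
$$e^{zV}\ge1+zV+z^2V^2/2\qquad\text{and}\qquad e^{2zV}\le1+2zV+e^{2z}V^2.$$
Together with \eqref{eq:V} and the inequalities $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, this yields
$$\log\esp (Z)\ge(q-p)\kappa z^2/2+o(1)\qquad\text{and}\qquad\log\esp(Z^2)\le\kappa e^{2z}.$$
Choose $z$ with $(q-p)\kappa z^2/2>zL+\log2$, so that $\esp Z\ge2e^{zL}\ge2$ for large $n$. Then $Z\le\esp Z/2$ outside $A_2$. As in the Paley--Zygmund inequality, Cauchy--Schwarz gives
$$1\le\esp Z/2\le\esp(Z\,\ind_{A_2})\le\{\esp(Z^2)\,\prob(A_2)\}^{1/2}.$$
Hence $\prob(A_2)\ge\exp(-\kappa e^{2z})$, and the probability of $A=A_1\cap A_2\cap A_3$ stays bounded away from zero.

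On $A$ we have $S_m\ge L-2>0$ for all $m\ge k$. Moreover, $\varepsilon_i^2\ge\tau_nV_i$ for all $i$, with equality when $i\le j$. So, for every $u\le X_k$,
$$s_n(u)-s_n(X_j)\ge\tau_n\Big(\mu+\frac{L-2}{n}\Big)-\tau_n\Big(\mu+\frac1{pn}\Big)\ge\lambda_n\{1+f(\gamma)\}\,.$$
W.h.p., the bounds of Proposition \ref{prop} hold, $R_n<\lambda_n$ and, by consistency of sample quantiles, $u_0+\delta<X_k<X_j<\min(\gamma,\gamma_n)$. If $A$ also occurs, then every $u\le X_k$ satisfies
$$\pl(u)\ge s_n(u)-R_n>s_n(X_j)+\lambda_nf(\gamma)\ge\pl(X_j)\,,$$
and \eqref{eq:est} forces $\hu>X_k>u_0+\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro}]
Sufficiency follows from Remark \ref{rem:ass} and Theorem \ref{thm:main}. Suppose that $\esp(\varepsilon^4)=\infty$, and define $\lambda_n>0$ by $n\lambda_n^2=\esp\min(\varepsilon^4,n)$. Dominated and monotone convergence give \eqref{eq:rate}. For large $n$ we have $(n\lambda_n)^2\ge n$, so
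$$\kappa_n=\frac{\esp\min\{\varepsilon^4,(n\lambda_n)^2\}}{n\lambda_n^2}\ge1\,,$$
and Theorem \ref{thm:conv} applies.
\end{proof}

\end{document}
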